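\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\pto}{\xrightarrow{P}}

\title{\bf An elementary proof of the asymptotic properties of the ordinary calibration estimator in survival analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a binary exposure is recorded only at occasional visits, its effect on survival can be estimated by fitting a model for the time at which the exposure starts and inserting the fitted probabilities into a partial likelihood. Nevo, Hamada, Ogino and Wang outlined a proof that this ordinary calibration estimator converges to a limit, is asymptotically normal, and has a consistent sandwich variance estimator. Their argument rests on the counting-process theory of the misspecified Cox model. We give a short, complete proof from second-moment bounds for bounded variables and the classical limit theorems for independent vectors. We use the original assumptions and make explicit two conditions implicit in the original argument. The estimator is the unique solution of its score equation or, more generally, any solution in a compact neighborhood on which the limit is identified. For normality and variance estimation, the calibration model is a regular parametric model, possibly misspecified.
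\end{abstract}

\noindent{\small\textit{Keywords:} Calibration; Interval Censoring; Misspecified Models; Partial Likelihood; Sandwich Estimator.}

\section{Introduction}

The partial likelihood of the proportional hazards (PH) model \citep{cox} requires the covariates of everyone at risk at every event time. If a binary exposure is known only through periodic questionnaires, many of these values are missing. Motivated by studies of aspirin use after colorectal cancer diagnosis, \citet{nevo} proposed the two-stage ordinary calibration (OC) estimator for this problem. Their main theoretical result gives its probability limit, its asymptotic distribution, and a variance estimator that accounts for both stages.

The result is not routine, because the score is not a sum of independent terms and the fitted hazard is generally not the true one. \citet{nevo} deal with this by referring to the arguments of \citet{ag} and \citet{lw}. Those arguments use convergence of the risk-set averages uniformly in time, and weak convergence of stochastic processes. Related theory for misspecified Cox models was developed by \citet{sk} and \citet{hjort}, and \citet{agami} applied the same classical methods to measurement error corrections. Recently, \citet{akh} treated the Cox estimator with a time-fixed covariate directly through the distribution of the observed data, as we do, and proved consistency using Glivenko--Cantelli classes and concavity. The calibrated log partial likelihood, however, need not be concave.

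In this paper, we start from the fact that the score uses the risk-set averages only at the observed follow-up times. Given one participant's data, the risk-set average at that participant's time is, apart from a single term, an average of independent bounded vectors. Its mean squared error is therefore of order $1/n$. Together with the variance of one double sum, this linearizes the score, with a remainder of order $1/n$, at every parameter value.

The proof becomes simpler in three ways. First, no martingales, functional limit theorems or empirical process results are needed, and the risk-set averages are never shown to converge uniformly in time. Second, the derivatives of the score need no probabilistic analysis of their own, because their limits follow from difference quotients. Third, consistency, normality and variance estimation all follow from the same lemma.

The estimator, the statement being proved and the final two-stage Taylor expansion are due to \citet{nevo}. The linear term of the score is that of \citet{rc} and \citet{lw}, and our decomposition of the score is essentially Lin and Wei's. The variance calculation for the double sum is the familiar one for degenerate $U$-statistics \citep{hoeffding}, and locating a root in a small ball goes back to \citet{cramer}. Our contribution is to show that these elementary devices suffice for the whole result.

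Sections \ref{sec:model} and \ref{sec:calib} recall the model and the estimator. Section \ref{sec:asy} states the theorem and compares it with the original formulation, and Section \ref{sec:concl} concludes. The formal assumptions and the full proof are in the Appendix.

\section{The main model}
\label{sec:model}

The exposure is $X(t)=I\{t\ge V\}$, where $V>0$ is its change time. The main model for the hazard of the event of interest is $\lambda_0(t)\exp(\beta X(t)+\gamma^TZ)$, where $Z$ is a vector of baseline covariates. Write $\theta=(\beta,\gamma)$, and let $\tau$ be the end of the study.

The records $O_1,\dots,O_n$ are independent and identically distributed (i.i.d.). Record $O_j$ contains the follow-up time $t_j\in[0,\tau]$, the event indicator $\delta_j$, the covariates $Z_j$, baseline covariates $Q_j$ for the change time, and finitely many questionnaire times with the exposure status at each. Let $\overline w_j^{\,t}$ be the latest questionnaire time before $t$, or zero if there is none. Put $Y_j(t)=I\{t_j\ge t\}$ and $\mathcal N(t)=P(t_1\le t,\delta_1=1)$. Neither the main model nor the calibration model below is assumed to be true.

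\section{The calibration estimator}
\label{sec:calib}

The first stage uses the PH model of \citet{wang} for the survival function of $V$,
\[
S^V_\eta(v\mid Q)=\exp\Big\{-e^{\psi^TQ}\sum_{k=1}^K\alpha_kB_k(v)\Big\},
\qquad \eta=(\psi,\alpha)\in\mathcal E=\mathbb R^{\dim Q}\times[0,\infty)^K .
\]
The I-spline basis functions $B_k$ are continuous and nondecreasing, with values in $[0,1]$. The questionnaires place $V_j$ in an interval $(w_{jL},w_{jR}]$, and $\hat\eta$ maximizes $\sum_j\ell_j^V(\eta)$, where
\[
\ell_j^V(\eta)=\log\big[S^V_\eta(w_{jL}\mid Q_j)-S^V_\eta(w_{jR}\mid Q_j)\big],
\qquad S^V_\eta(\infty\mid Q)=0 .
\]
Under this model, the probability of being exposed at time $t$, given the latest answer, is
\begin{equation}\label{eq:p}
p_j(\eta,t)=1-\big[1-X_j(\overline w_j^{\,t})\big]
\exp\Big\{-e^{\psi^TQ_j}\sum_{k=1}^K\alpha_k\big[B_k(t)-B_k(\overline w_j^{\,t})\big]\Big\}.
\end{equation}

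For the second stage, write $\xi=(\theta,\eta)$ and define
\begin{gather*}
\rho_j(\xi,t)=e^{\gamma^TZ_j}\big[1+(e^\beta-1)p_j(\eta,t)\big],\qquad
a_j=\nabla_\theta\log\rho_j,\\
S^{(0)}=\frac1n\sum_{j=1}^nY_j\rho_j,\qquad
S^{(1)}=\frac1n\sum_{j=1}^nY_j\rho_ja_j,\qquad
\hat e=\frac{S^{(1)}}{S^{(0)}},\qquad e=\frac{s^{(1)}}{s^{(0)}},
\end{gather*}
where $s^{(0)}$ and $s^{(1)}$ are the expectations of $S^{(0)}$ and $S^{(1)}$ at fixed $(\xi,t)$. We omit arguments when they are clear. The calibrated partial likelihood is $L(\xi)=\prod_i[\rho_i(t_i)/\{nS^{(0)}(t_i)\}]^{\delta_i}$. Its score $n^{-1}\nabla_\theta\log L$ and the population version of the score are
\[
U(\xi)=\frac1n\sum_{i=1}^n\delta_i\,(a_i-\hat e)(t_i),\qquad
u(\xi)=E\big[\delta_1\,(a_1-e)(t_1)\big].
\]
The OC estimator $\hat\theta$ solves $U(\theta,\hat\eta)=0$. \citet{nevo} write the limit $u$ as an integral against the true hazard given the observed history. The form above avoids introducing that hazard.

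\section{Asymptotic properties}
\label{sec:asy}

Let $\eta^\star$ be the limit of $\hat\eta$, and let $\theta^\star$ solve $u(\theta,\eta^\star)=0$. It need not equal the true parameter. Put $\xi^\star=(\theta^\star,\eta^\star)$, $\hat\xi=(\hat\theta,\hat\eta)$, $I_\theta=\nabla_\theta u(\xi^\star)$ and $I_\eta=\nabla_\eta u(\xi^\star)$. The score residuals and their sample versions are
\begin{align*}
b_j&=\delta_j\,(a_j-e)(t_j)-\int g_j\,d\mathcal N,
& g_j&=\frac{Y_j\rho_j\,(a_j-e)}{s^{(0)}},\\
\hat b_j&=\delta_j\,(a_j-\hat e)(t_j)-\frac1n\sum_{i=1}^n\delta_i\,\hat g_j(t_i),
& \hat g_j&=\frac{Y_j\rho_j\,(a_j-\hat e)}{S^{(0)}} .
\end{align*}
For the first stage, let $c_j=\nabla_\eta\ell_j^V$, $H=E\nabla_\eta c_1(\eta^\star)$ and $\hat H=n^{-1}\sum_j\nabla_\eta c_j(\hat\eta)$. The two stages are combined in
\[
r_j=b_j(\xi^\star)-I_\eta H^{-1}c_j(\eta^\star),\qquad
\hat r_j=\hat b_j(\hat\xi)-\nabla_\eta U(\hat\xi)\,\hat H^{-1}c_j(\hat\eta).
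\]

Assumptions (A1)--(A5) in the Appendix are those of \citet{nevo}: a fixed spline basis, convergence of $\hat\eta$, nonvanishing risk sets, bounded $Z$, and a definite information matrix. Assumption (A6) is regularity of the calibration model.

\begin{theorem}
Assume (A1)--(A5), and let $\Theta$ be any compact neighborhood of $\theta^\star$ that contains no other zero of $u(\cdot,\eta^\star)$. With probability tending to one, $U(\theta,\hat\eta)=0$ has a solution in $\Theta$. Let $\hat\theta$ be any estimator that is such a solution with probability tending to one.
\begin{enumerate}[label=(\alph*)]
\item $\hat\theta\pto\theta^\star$.
\item If (A6) also holds, then $\sqrt n(\hat\theta-\theta^\star)\xrightarrow{D}N(0,\mathcal V)$, where $\mathcal V=I_\theta^{-1}E(r_1r_1^T)I_\theta^{-1}$.
\item If (A6) also holds, then
\[
\hat{\mathcal V}=[\nabla_\theta U(\hat\xi)]^{-1}\Big(\frac1n\sum_{j=1}^n\hat r_j\hat r_j^T\Big)[\nabla_\theta U(\hat\xi)]^{-1}\pto\mathcal V .
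\]
\end{enumerate}
\end{theorem}

This is the result for the OC estimator in Section 5 of \citet{nevo}, with two points made explicit.

The first is the choice of root. \citet{nevo} treat the sample and population equations as each having one solution. By (A5), every small closed ball about $\theta^\star$ is an admissible $\Theta$. Hence, if the sample equation has only one solution in the whole space, the theorem applies to it, and so to the unrestricted maximizer of $L$. If $\theta^\star$ is the only population solution, $\Theta$ can be arbitrarily large. When the sample equation has several solutions, we make no claim about those outside $\Theta$.

The second is (A6). It is not in the original list, but the original proof invokes the standard theory of misspecified likelihoods for $\hat\eta$, and the convergence of $\nabla_\eta U$ to $I_\eta$. Assumption (A6) states the customary conditions for these steps \citep[cf.][]{white}. Some condition of this kind is needed even to define $\mathcal V$. For example, (A1)--(A5) allow $B_K$ to vanish at all questionnaire times, in which case $\ell^V_j$ does not depend on $\alpha_K$, and $H$ and $\hat H$ are singular. They also allow $\alpha_k^\star=0$, in which case the nonnegative variable $\sqrt n(\hat\alpha_k-\alpha^\star_k)$ cannot have a nondegenerate normal limit. Part (a) covers both cases.

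\section{Conclusion}
\label{sec:concl}

The asymptotic theory of the OC estimator follows from one second-moment calculation at a fixed parameter value, together with smoothness in the parameter. The spline form plays a small role. The proof uses only that $p_j$ takes values in $[0,1]$ and is continuous in $\eta$ uniformly in $t$, and, for (b) and (c), that $\nabla_\eta p_j$ has the same continuity. It therefore applies, under the same assumptions, to any parametric calibration model with these properties. We have not treated the risk-set calibration estimator, which \citet{nevo} study in their supplementary material and whose nuisance parameter is a function of time.

\appendix
\section*{Appendix}

Write $|\cdot|$ for the Euclidean norm of a vector or matrix. For $x_1,\dots,x_n$, put $\bar x=n^{-1}\sum_jx_j$ and $\|x\|_n^2=n^{-1}\sum_j|x_j|^2$. The assumptions are as follows.
\begin{enumerate}[label=(A\arabic*)]
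\item The basis $B_1,\dots,B_K$ does not change with $n$.
\item $\hat\eta$ converges in probability to a point $\eta^\star\in\mathcal E$.
\item $\inf_{t\le\tau}s^{(0)}(\xi^\star,t)>0$.
\item $Z_1$ is bounded.
\item At the solution $\theta^\star$ of $u(\theta,\eta^\star)=0$, the matrix $-I_\theta$ is positive definite.
\item There is a closed ball $\mathcal H$ about $\eta^\star$, inside the interior of $\mathcal E$, on which $\ell^V_1$ is twice continuously differentiable and
\[
E\sup_{\eta\in\mathcal H,\ t\le\tau}\big(|c_1|^2+|\nabla_\eta c_1|+|\nabla_\eta p_1|\big)<\infty .
\]
The matrix $H$ is nonsingular.
\end{enumerate}
The further continuity and boundedness clauses in the original (A3) and (A5) need not be assumed. The original (A5) is printed with $I_\theta$ in place of $-I_\theta$. We use the sign appropriate to a maximum; for the printed sign, reverse the inequality and take a minimum in the existence argument below. The condition on $\nabla_\eta p_1$ in (A6) holds whenever $E|Q_1|<\infty$, because \eqref{eq:p} and $xe^{-x}\le1$ give $|\nabla_\psi p_1|\le|Q_1|$ and $|\partial p_1/\partial\alpha_k|\le1/\alpha_k$.

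\paragraph{Boundedness.}
Throughout, $\xi$ ranges over $\Theta\times\mathcal E$ and $t$ over $[0,\tau]$, and $C$ denotes constants that do not depend on $n$, $\xi$ or $t$. Put
\[
v_j=(a_j,\ Y_j\rho_j,\ Y_j\rho_ja_j),\qquad \mu(\xi,t)=Ev_1(\xi,t).
\]
Since $0\le p_j\le1$, the factor $1+(e^\beta-1)p_j$ lies between $1$ and $e^\beta$. By (A4), it follows that $\rho_j\ge1/C$, and that $v_j$ is a smooth function of $(\theta,p_j)$ which is bounded together with its first two derivatives.

By (A3), $\pi=EY_1(\tau)>0$, so the event $\Omega_n=\{\bar Y(\tau)\ge\pi/2\}$ has probability tending to one. We work on $\Omega_n$ from now on, but expectations are not conditioned on it. Because $Y_j(t)\ge Y_j(\tau)$, both $S^{(0)}$ and $s^{(0)}$ are at least $1/C$. Therefore
\begin{equation}\label{eq:FG}
\hat e=F(\bar v),\qquad e=F(\mu),\qquad \hat g_j=G(v_j,\bar v),\qquad g_j=G(v_j,\mu),
\end{equation}
where $F$ and $G$ are fixed rational functions, evaluated in compact boxes on which their denominators are positive. On these boxes, $F$, $G$ and the derivative $F'$ are bounded and Lipschitz. Also, $Eg_j(t)=0$ and $\sum_j\hat g_j(t)=0$ for each $t$, so
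\begin{equation}\label{eq:means}
u=Eb_1,\qquad U=\frac1n\sum_{j=1}^n\hat b_j .
\end{equation}

\paragraph{The score at a fixed parameter.}
The dependence between the terms of the score is dealt with entirely by the following lemma.

\begin{lemma}
For every nonrandom $\xi\in\Theta\times\mathcal E$,
\[
E\big[\,|U-\bar b|\,1_{\Omega_n}\big]\le C/n,\qquad
E\big[\,\|\hat b-b\|_n^2\,1_{\Omega_n}\big]\le C/n .
\]
\end{lemma}

\begin{proof}
Define
\[
D_i=|\bar v(t_i)-\mu(t_i)|,\qquad k_{ij}=\delta_i\,g_j(t_i)-\int g_j\,d\mathcal N .
\]
Given $O_i$, the vectors $v_j(t_i)-\mu(t_i)$ with $j\ne i$ are independent, bounded and centered. The term $j=i$ contributes at most $C/n$ to $D_i$. This gives the first bound in \eqref{eq:three} below.

The $k_{ij}$ are bounded. For $i\ne j$, we have $E(k_{ij}\mid O_j)=0$ by the definition of $\mathcal N$, and $E(k_{ij}\mid O_i)=0$ because $Eg_j(t)=0$. Hence $E(k_{ij}^Tk_{lm})=0$ whenever some index occurs exactly once among $i,j,l,m$. At most $3n^2$ quadruples remain, and those with $m=j$ must have $l=i$. Expanding the squares, we obtain
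\begin{equation}\label{eq:three}
ED_i^2\le\frac Cn,\qquad
E\Big|\frac1{n^2}\sum_{i,j}k_{ij}\Big|^2\le\frac C{n^2},\qquad
E\Big|\frac1n\sum_ik_{ij}\Big|^2\le\frac Cn .
\end{equation}
The definitions, together with $\bar g=(\hat e-e)S^{(0)}/s^{(0)}$, give the identities
\begin{align*}
\bar b-U&=\frac1{n^2}\sum_{i,j}k_{ij}
+\frac1n\sum_i\delta_i\Big[(\hat e-e)\Big(1-\frac{S^{(0)}}{s^{(0)}}\Big)\Big](t_i),\\
b_j-\hat b_j&=\frac1n\sum_ik_{ij}+\delta_j\,(\hat e-e)(t_j)+\frac1n\sum_i\delta_i\,(\hat g_j-g_j)(t_i).
\end{align*}
By \eqref{eq:FG} and $s^{(0)}\ge1/C$, each of $\hat e-e$, $\hat g_j-g_j$ and $1-S^{(0)}/s^{(0)}$ has norm at most $CD_i$ at time $t_i$. Both claims now follow from \eqref{eq:three} and the Cauchy--Schwarz inequality.
\end{proof}

The $b_j$ are i.i.d., bounded by $C$, and have mean $u$. So the lemma and Chebyshev's inequality give
\begin{equation}\label{eq:rate}
U(\xi_n)-u(\xi_n)=O_p(n^{-1/2})\quad\text{for every nonrandom sequence }\xi_n\in\Theta\times\mathcal E .
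\end{equation}

\paragraph{Changing the parameter.}
Let $\osc_\epsilon(f)=\sup|f(\xi,t)-f(\xi^\star,t)|$, the supremum being over $|\xi-\xi^\star|\le\epsilon$ and all $t$. Our functions are continuous in $\xi$ and left-continuous in $t$, so these suprema are measurable. Suppose that $f_1,f_2,\dots$ are i.i.d.\ random functions, that $\osc_\epsilon(f_1)\to0$ almost surely as $\epsilon\to0$, and that $E\osc_\epsilon(f_1)^\kappa<\infty$ for some $\epsilon>0$, where $\kappa\in\{1,2\}$. Then
\begin{equation}\label{eq:osc}
\frac1n\sum_{j=1}^n\osc_{\epsilon_n}(f_j)^\kappa\pto0\qquad\text{whenever }\epsilon_n\pto0 .
\end{equation}
Indeed, the average exceeds $x>0$ with probability at most $P(\epsilon_n>\epsilon)+x^{-1}E\osc_\epsilon(f_1)^\kappa$. Let $n\to\infty$ and then $\epsilon\to0$, using dominated convergence.

The requirement $\osc_\epsilon(f_j)\to0$ holds for $f_j=p_j$ and for $f_j=\nabla_\xi v_j$ by uniform continuity. Each is a continuous function of $\xi$ and of the quantities $Y_j(t)$, $X_j(\overline w_j^{\,t})$ and $B_k(t)-B_k(\overline w_j^{\,t})$, all of which lie in $[0,1]$.

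\paragraph{Consistency.}
For $\theta,\theta'\in\Theta$, let
\[
d_j=\sup_t|v_j(\theta,\hat\eta,t)-v_j(\theta',\eta^\star,t)|
\le C|\theta-\theta'|+C\osc_{|\hat\eta-\eta^\star|}(p_j).
\]
By \eqref{eq:FG}, $|\hat b_j(\theta,\hat\eta)-\hat b_j(\theta',\eta^\star)|\le C(d_j+\bar d)$. Using (A2) and applying \eqref{eq:osc} with $\kappa=2$ to the bounded functions $p_j$, we get
\begin{equation}\label{eq:lip}
\|\hat b(\theta,\hat\eta)-\hat b(\theta',\eta^\star)\|_n\le C|\theta-\theta'|+o_p(1),
\end{equation}
where the $o_p(1)$ term does not depend on $\theta$ or $\theta'$. By \eqref{eq:means}, the same bound holds for $|U(\theta,\hat\eta)-U(\theta',\eta^\star)|$. By \eqref{eq:FG}, $u$ is Lipschitz in $\theta$. Applying \eqref{eq:rate} at the points $(\theta',\eta^\star)$, for $\theta'$ in an arbitrarily fine finite net of $\Theta$, therefore gives
\begin{equation}\label{eq:unif}
\sup_{\theta\in\Theta}|U(\theta,\hat\eta)-u(\theta,\eta^\star)|\pto0 .
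\end{equation}

By (A5), there is a closed ball in $\Theta$, centered at $\theta^\star$, on whose boundary $(\theta-\theta^\star)^Tu(\theta,\eta^\star)<0$. By \eqref{eq:unif}, with probability tending to one, the same inequality holds on the whole boundary for $U(\theta,\hat\eta)$. Then $L(\cdot,\hat\eta)$ increases inward from every boundary point. Its maximum over the ball is thus interior, and solves $U(\theta,\hat\eta)=0$. This proves existence.

For any $\hat\theta$ as in the theorem, \eqref{eq:unif} gives $u(\hat\theta,\eta^\star)\pto0$. By compactness, $|u(\cdot,\eta^\star)|$ is bounded away from zero on the part of $\Theta$ outside any open neighborhood of $\theta^\star$. This proves (a).

\paragraph{Asymptotic normality.}
Assume (A6), write $\nabla=\nabla_\xi$, and let $m_j=1+\sup_{\eta\in\mathcal H,\,t}|\nabla_\eta p_j|$. Then $Em_1<\infty$, and $|\nabla v_j|\le Cm_j$ near $\xi^\star$. By dominated convergence, $\mu$ and hence $u$ are differentiable near $\xi^\star$. The chain rule gives $\nabla U=n^{-1}\sum_i\delta_i[\nabla a_i-F'(\bar v)\nabla\bar v](t_i)$. Since $F'$ is bounded and Lipschitz, for small $\epsilon$,
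\[
\osc_\epsilon(\nabla U)\le\frac Cn\sum_{j=1}^n\osc_\epsilon(\nabla v_j)+C\epsilon\,(\bar m)^2 .
\]
By \eqref{eq:osc} with $\kappa=1$, and because $\bar m=O_p(1)$, we have $\osc_{\epsilon_n}(\nabla U)\pto0$ whenever $\epsilon_n\pto0$.

To identify the limit of $\nabla U(\xi^\star)$, take $\epsilon_n=n^{-1/4}$ and a unit vector $h$. The bound just proved, followed by \eqref{eq:rate}, gives
\begin{align*}
\nabla U(\xi^\star)h&=\frac{U(\xi^\star+\epsilon_nh)-U(\xi^\star)}{\epsilon_n}+o_p(1)\\
&=\frac{u(\xi^\star+\epsilon_nh)-u(\xi^\star)}{\epsilon_n}+o_p(1)\ \pto\ \nabla u(\xi^\star)h .
\end{align*}
Now take $\epsilon_n=|\hat\xi-\xi^\star|$. Uniformly on the segment from $\xi^\star$ to $\hat\xi$,
\begin{equation}\label{eq:deriv}
\nabla U\pto(I_\theta,I_\eta),\qquad \nabla_\eta\bar c\pto H ,
\end{equation}
where the second limit follows from the law of large numbers at $\eta^\star$ and \eqref{eq:osc} for $\nabla_\eta c_j$.

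With probability tending to one, $\hat\eta$ is an interior maximizer, so $\bar c(\hat\eta)=0$, and also $U(\hat\xi)=0$. Integrating \eqref{eq:deriv} along the segment,
\begin{align*}
0&=\bar c(\eta^\star)+[H+o_p(1)](\hat\eta-\eta^\star),\\
0&=U(\xi^\star)+[I_\theta+o_p(1)](\hat\theta-\theta^\star)+[I_\eta+o_p(1)](\hat\eta-\eta^\star).
\end{align*}
The first line and (A2) show that $Ec_1(\eta^\star)=0$. Thus $\bar c(\eta^\star)=O_p(n^{-1/2})$ and $\hat\eta-\eta^\star=-H^{-1}\bar c(\eta^\star)+o_p(n^{-1/2})$. In the second line, the lemma gives $U(\xi^\star)=\bar b(\xi^\star)+O_p(n^{-1})$, and $Eb_1(\xi^\star)=u(\xi^\star)=0$. Solving for $\hat\theta$,
\[
\sqrt n(\hat\theta-\theta^\star)=-I_\theta^{-1}\frac1{\sqrt n}\sum_{j=1}^nr_j+o_p(1).
\]
The $r_j$ are i.i.d., centered and square integrable. The matrix $I_\theta$ is symmetric, being a limit of Hessians. The central limit theorem gives (b).

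\paragraph{The variance estimator.}
By (a), \eqref{eq:lip} and the second bound of the lemma, $\|\hat b(\hat\xi)-b(\xi^\star)\|_n\pto0$. By \eqref{eq:osc} for $c_j$ with $\kappa=2$, $\|c(\hat\eta)-c(\eta^\star)\|_n\pto0$. By \eqref{eq:deriv}, $\nabla_\eta U(\hat\xi)\hat H^{-1}\pto I_\eta H^{-1}$. Since $\|c(\eta^\star)\|_n=O_p(1)$, these three limits give $\|\hat r-r\|_n\pto0$. By the Cauchy--Schwarz inequality,
\[
\Big|\frac1n\sum_{j=1}^n\big(\hat r_j\hat r_j^T-r_jr_j^T\big)\Big|
\le\|\hat r-r\|_n\big(\|\hat r\|_n+\|r\|_n\big)\pto0 .
\]
Finally, $n^{-1}\sum_jr_jr_j^T\pto E(r_1r_1^T)$ by the law of large numbers, and $\nabla_\theta U(\hat\xi)\pto I_\theta$ by \eqref{eq:deriv}. This proves (c). \qed

\end{document}
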